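\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\runin}[1]{\par\vspace{5pt}\noindent\textbf{#1}}
\title{Why Does Scaled Momentum Help in RLVR? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential moving average (EMA) momentum is a default ingredient of reinforcement learning with verifiable rewards (RLVR). In a bandit model of RLVR, Wang, Shan, Wang, Ye and Zhong proved that its value depends on how the coefficient $\beta$ scales with the learning rate $\eta$. A fixed $\beta$ gains $\Theta(\eta)$ in expectation and beats plain training with probability tending to $1/2$. Keeping $\eta/(1-\beta)$ constant, in a range without overshoot, gains $\Theta(1)$ and wins with probability tending to one. We give a short, self-contained proof of both statements, with the same constants and error terms, and of the underlying exact-gradient acceleration theorem. One summation identity controls the noise for all coefficients at once. A comparison of two step sizes handles the scaled coefficient, and a coupling with plain training handles the fixed one.
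\end{abstract}

\section{Introduction}
RLVR trains a policy on its own samples, so the gradient noise changes as the policy moves. \citet{wang2026momentum} asked when momentum gives a gain that is visible through this noise. They study natural policy gradient (NPG, \citealp{kakade2001}) with the bias-corrected EMA of Adam \citep{kingma2015} on a KL-regularized bandit. Their main result is that scaling $1-\beta$ with $\eta$ gives a lasting and reliable gain (Theorem~\ref{thm:scaled} below), while a fixed coefficient does not (Theorem~\ref{thm:fixed}).

Their proof, the only one we know, follows the effect of each sample through all later updates. From bounds on this response kernel it derives second-order expansions of the mean and variance of the objective. The scaled case then needs the construction and discretization of a singular integro-differential equation. The fixed case needs a comparison of two covariance matrices and a martingale central limit theorem. We show that all of these steps can be avoided. Our contributions are as follows.

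\runin{Noise control without a response kernel.}
Summed over time, the bias-corrected EMA is an average of ordinary partial sums plus a small remainder. A standard maximal inequality and Gronwall's lemma then keep the sampled run near the exact one (Lemma~\ref{lem:track}).

\runin{The scaled coefficient without solving a limit equation.}
A change of variables removes the singularity that bias correction creates at time zero. Runs with different step sizes can then be compared directly, and their endpoints form a Cauchy sequence with error $O(\eta)$. A one-line induction bounds the gain from below (Lemma~\ref{lem:residual}).

\runin{The fixed coefficient by coupling.}
When driven by the same uniform random variables, the runs with and without momentum stay $O(\eta)$ apart in $L^2$, although each fluctuates by $\sqrt\eta$ (Lemma~\ref{lem:couple}). This single estimate yields both the expected gain and the limit $1/2$.

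\vspace{5pt}
We use no result of \citet{wang2026momentum} without proof. We do not reprove their second-order expansions, which we bypass, or the separate variance-reduction theorem in their Section~5.3.

\section{Related work}
\noindent\textbf{Momentum in RLVR.}
The model and the three theorems below are due to \citet{wang2026momentum}. We also keep three of their devices: the reduction of the exact dynamics to a scalar sequence, a recursion for its successive ratios, and localization by an auxiliary process with bounded noise. Lemma~\ref{lem:lag} is their ratio recursion in a variable that makes monotonicity evident. The splitting of the EMA weights behind~\eqref{eq:sum} also appears in their estimate of the response kernel.

\runin{Momentum in stochastic optimization.}
\citet{yuan2016} compare momentum and plain stochastic gradient descent in mean square on a common data stream, and \citet{wang2024marginal} prove weak approximation at small learning rates. Lemma~\ref{lem:couple} is an equivalence of this kind, for samples whose law depends on the iterate. \citet{barakat2021} prove that Adam converges to a singular differential equation when $1-\beta$ is proportional to $\eta$.

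\runin{Classical techniques.}
Coupling by inversion is the method of common random numbers \citep{glasserman1992,dai2015}. Proving convergence by comparing two approximate solutions is the Cauchy--Lipschitz argument \citep[Chapter~1]{coddington1955}.

\section{Preliminaries}
\subsection{Model and parameterization}
We fix one prompt and drop it from the notation. The responses form a finite set $\mathcal Y$, with rewards $\mathbf r\in\{0,1\}^{\mathcal Y}$. Given $\gamma>0$ and a reference policy $\pi_{\rm ref}$ of full support, the policy and the objective are
\[
 \pi_\theta(y)=\frac{e^{\theta_y}}{\sum_{y'}e^{\theta_{y'}}},\qquad
 J(\theta)=\E_{y\sim\pi_\theta}[r_y]-\gamma\KL(\pi_\theta\Vert\pi_{\rm ref}).
\]
The function $J$ is smooth and bounded. Let $\mathbf P$ be the orthogonal projection onto $\mathbf 1^\perp$. For the initial parameter $\theta_0$, put
\[
 \mathbf d=\mathbf P(\theta_0-\log\pi_{\rm ref}-\mathbf r/\gamma),\qquad
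 \theta^\star=\theta_0-\mathbf d,\qquad j(a)=J(\theta^\star+a\mathbf d).
\]
Then $\pi_{\theta^\star}\propto\pi_{\rm ref}\,e^{\mathbf r/\gamma}$ is the optimal policy. We assume that the initial policy is not optimal, that is, $\mathbf d\ne0$.

\subsection{Training dynamics}
\noindent\textbf{Natural policy gradient.}
Let $\mathcal F(\theta)$ be the Fisher matrix of $\pi_\theta$ and $\mathcal F^\dagger$ its pseudoinverse. The exact direction is $\mathcal F^\dagger\nabla J$. The sampled direction is $\mathcal F^\dagger\widehat{\nabla J}$, where $y_1,\dots,y_B$ are independent draws from $\pi_\theta$ and
\[
 \widehat{\nabla J}(\theta)=\frac1B\sum_{b=1}^B r_{y_b}\nabla\log\pi_\theta(y_b)-\gamma\nabla\KL(\pi_\theta\Vert\pi_{\rm ref}).
\]

\runin{EMA momentum.}
Let $g_t$ be the direction at step $t$, and let $\beta\in[0,1)$. Starting from $m_0=0$, the algorithm sets $m_{t+1}=\beta m_t+(1-\beta)g_t$ and $\theta_{t+1}=\theta_t+\eta m_{t+1}/(1-\beta^{t+1})$. Equivalently,
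\begin{equation}\label{eq:update}
 \theta_{t+1}=\theta_t+\eta A_t[g],\qquad
 A_t[z]:=\frac1{N_t}\sum_{k=0}^t\beta^{t-k}z_k,\qquad N_t:=1+\beta+\dots+\beta^t.
\end{equation}
We write $\theta_t^\beta$ for the exact run and $\widehat\theta_t^\beta$ for the sampled run. Plain NPG is the case $\beta=0$, where $A_t[z]=z_t$.

\begin{proposition}\label{prop:npg}
At every iterate $\theta$ of either run, the exact direction is $-\gamma(\theta-\theta^\star)$ and the sampled direction is
\[
 -\gamma(\theta-\theta^\star)+\frac1B\sum_{b=1}^B\xi(\theta,y_b),\qquad
 \xi(\theta,y):=\mathbf P\Big(\frac{r_y\mathbf e_y}{\pi_\theta(y)}-\mathbf r\Big).
\]
Moreover, $j'(a)=-\gamma aV(a)$, where $V(a):=\Var_{y\sim\pi_{\theta^\star+a\mathbf d}}[d_y]>0$.
\end{proposition}
Appendix~\ref{app:npg} contains the proof. With $h:=\gamma\eta$, it follows by induction that
\begin{equation}\label{eq:f}
 \theta_t^\beta=\theta^\star+f_t(\beta)\mathbf d,\qquad f_0=1,\qquad f_{t+1}=f_t-hA_t[f].
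\end{equation}

\runin{Notation and standard tools.}
We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\E|X|^p)^{1/p}$. In asymptotic statements, $\tau>0$ is fixed and $\eta=\tau/T\to0$. Constants $C$ and $O(\cdot)$ never depend on $\eta$. They may depend on the problem, on $\tau$, and on a coefficient $\beta$ or a ratio $\rho=\eta/(1-\beta)$ that is held fixed. We use three textbook facts.
\begin{itemize}
\item \emph{Gronwall's lemma.} If $0\le x_n\le a+h\sum_{t<n}\max_{k\le t}x_k$ for $0\le n\le T$, then $x_n\le a(1+h)^n\le ae^{\gamma\tau}$. Likewise, a continuous $x$ with $x(s)\le a+\gamma\int_0^sx$ on $[0,\tau]$ satisfies $x\le ae^{\gamma\tau}$.
\item \emph{Burkholder's inequality} (\citealp{burkholder1973}, applied coordinatewise). Martingale differences in $\mathbb R^{\mathcal Y}$ with $|X_i|\le a_i$ satisfy $\|\max_n|X_1+\dots+X_n|\|_4\le C(\sum_ia_i^2)^{1/2}$.
\item \emph{The central limit theorem} \citep[Theorem~27.2]{billingsley1995}. If $Z$ is a sum of independent centered variables that are uniformly bounded by $o(\sigma)$, where $\sigma^2=\Var Z$, then $Z/\sigma$ tends in law to $\mathcal N(0,1)$.
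\end{itemize}

\section{Deterministic case: a recursion for the lag}
Let $0<h<1$ and $c:=(1-h)/(1+h)$. We call $\beta$ \emph{safe} if $0\le\beta\le c^2$. Momentum helps because the average $A_t[f]$ lags behind the decreasing sequence $f_t$. We measure this by the relative lag $u_t:=A_t[f]/f_t-1$, which starts at $u_0=0$.

\begin{lemma}[Relative lag]\label{lem:lag}
If $\beta$ is safe, then $0<f_t\le1$, $0\le u_t\le c$, and $f_{t+1}=(1-h-hu_t)f_t$ for all $t\ge0$. For $t\ge1$,
\begin{equation}\label{eq:lag}
 u_t=\alpha_t\Phi(u_{t-1}),\qquad
 \alpha_t:=1-\frac1{N_t}=\beta\Big(1-\frac{\beta^t}{N_t}\Big),\qquad
 \Phi(u):=u+\frac{h(1+u)^2}{1-h-hu}.
\end{equation}
\end{lemma}

The weight $\alpha_t$ increases with $\beta$, and $\Phi$ is increasing. This gives the first theorem.

\begin{theorem}[Strict acceleration]\label{thm:exact}
If $0<\gamma\eta<1$, $T\ge2$, and $\beta_1<\beta_2$ are safe, then $J(\theta_T^{\beta_2})>J(\theta_T^{\beta_1})$.
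\end{theorem}

The stochastic results also need the size of this acceleration.

\begin{lemma}[Final residual]\label{lem:residual}
In both of the following cases, $\beta$ is safe for small $\eta$.
\begin{enumerate}
\item[(a)] If $\beta\in(0,1)$ is fixed, then
\[
 f_T(\beta)-f_T(0)=-\gamma^2\tau e^{-\gamma\tau}\frac{\eta\beta}{1-\beta}+O(\eta^2).
\]
\item[(b)] If $\beta=1-\eta/\rho$ with $0<\rho\le1/(4\gamma)$ fixed, then $f_T(\beta)=a_\rho+O(\eta)$. The number $a_\rho$ depends only on $\tau,\gamma,\rho$, and
\[
 e^{-2\gamma\tau}\le a_\rho\le\exp\big(-\gamma\tau-\tfrac14\gamma^2\tau^2e^{-\tau/\rho}\big)<e^{-\gamma\tau}.
\]
\end{enumerate}
\end{lemma}
All three statements are proved in Appendix~\ref{app:exact}.

\section{Stochastic case: tracking and coupling}\label{sec:stoch}
The quantity of interest is the gain
\[
 \Delta:=J(\widehat\theta_T^\beta)-J(\widehat\theta_T^0)
\]
between two \emph{independent} sampled runs with the same $\theta_0,\eta,B,T$.

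To study one run, we generate its samples by inversion. Order $\mathcal Y$, and let $Y(\theta,v)$ be the first response at which the cumulative mass of $\pi_\theta$ reaches $v\in(0,1)$. Step $t$ uses the responses $Y(\widehat\theta_t^\beta,U_{t,b})$, $1\le b\le B$, where the $U_{t,b}$ are independent and uniform on $(0,1)$.

The noise $\xi$ is unbounded, so we truncate its argument. Let $\Pi$ be the nearest-point projection onto the ball $K=\{\theta:|\theta-\theta^\star|\le|\mathbf d|+1\}$, and put
\[
 \bar\xi(\theta,v):=\xi\big(\Pi\theta,Y(\Pi\theta,v)\big).
\]
This function is bounded, because $\pi_\theta(y)$ is bounded below on $K$. Also, $\E\bar\xi(\theta,U)=0$ for every $\theta$ when $U$ is uniform. The \emph{auxiliary run} $\widetilde\theta_t^\beta$ starts at $\theta_0$ and follows~\eqref{eq:update} with
\begin{equation}\label{eq:aux}
 g_t=-\gamma(\widetilde\theta_t^\beta-\theta^\star)+\varepsilon_t^\beta,\qquad
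 \varepsilon_t^\beta:=\frac1B\sum_{b=1}^B\bar\xi(\widetilde\theta_t^\beta,U_{t,b}).
\end{equation}
By Proposition~\ref{prop:npg}, it equals the sampled run as long as it stays in $K$.

\begin{lemma}[Tracking]\label{lem:track}
Let $\beta$ be safe and $W_t:=\widetilde\theta_t^\beta-\theta_t^\beta$. Then $\E W_t=0$, and $|W_t|\le C$ on every sample path for $t\le T$. Furthermore,
\[
 \Big\|\max_{t\le T}|W_t|\Big\|_4\le C\sqrt{\eta/B},\qquad
 \Prob\big(\widehat\theta_T^\beta\ne\widetilde\theta_T^\beta\big)\le C(\eta/B)^2 .
\]
Here $C$ depends only on the problem and on $\tau$.
\end{lemma}
The proof, in Appendix~\ref{app:track}, rests on the identity
\begin{equation}\label{eq:sum}
 \sum_{t<n}A_t[z]=\sum_{k<n}(1-\beta^{n-k})z_k+\sum_{t<n}\beta^{t+1}A_t[z].
\end{equation}
To verify it, sum $(1-\beta^{t+1})A_t[z]=(1-\beta)\sum_{k\le t}\beta^{t-k}z_k$ over $t<n$.

The lemma confines all exact and auxiliary iterates to one fixed ball, on which the first two derivatives of $J$ are bounded. We use this in every Taylor expansion below.

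\subsection{A fixed coefficient is hidden by the noise}
The expectation of $\Delta$ and the limit law of each run depend only on marginal distributions. We may therefore compute them under any coupling.

\begin{lemma}[Coupling]\label{lem:couple}
Fix $\beta\in(0,1)$. If the two auxiliary runs use the same variables $U_{t,b}$, then
\[
 \max_{t\le T}\|\widetilde\theta_t^\beta-\widetilde\theta_t^0\|_2=O(\eta).
\]
\end{lemma}

The nondegeneracy condition of \citet{wang2026momentum} involves only plain NPG. With entrywise division, it reads
\begin{equation}\label{eq:nondeg}
 \liminf_{\eta\to0}\nabla J(\theta_T^0)^\top\Sigma_T^0\nabla J(\theta_T^0)>0,\qquad
 \Sigma_T^0:=\eta\sum_{t<T}(1-h)^{2(T-1-t)}\big[\diag(\mathbf r/\pi_{\theta_t^0})-\mathbf r\mathbf r^\top\big].
\end{equation}

\begin{theorem}[Fixed coefficient]\label{thm:fixed}
Fix $\beta\in(0,1)$, $B\ge1$, and $\tau>0$. As $\eta=\tau/T\to0$,
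\[
 \E\Delta=C(\tau,\gamma)\frac{\eta\beta}{1-\beta}+O(\eta^{3/2}),\qquad
 C(\tau,\gamma):=\gamma^3\tau e^{-2\gamma\tau}V(e^{-\gamma\tau})>0.
\]
If~\eqref{eq:nondeg} holds, then $\Var\Delta=\Theta(\eta)$ and $\Prob(\Delta>0)\to1/2$.
\end{theorem}
See Appendix~\ref{app:fixed} for both proofs.

\subsection{A scaled coefficient dominates the noise}
\begin{theorem}[Scaled coefficient]\label{thm:scaled}
Fix $B\ge1$, $\tau>0$, and $0<\rho\le1/(4\gamma)$, and let $\beta=1-\eta/\rho$. As $\eta=\tau/T\to0$,
\[
 \E\Delta=C(\tau,\gamma,\rho)\beta\rho+O(\eta),\qquad
 \Prob(\Delta>0)=1-O\big((\eta/B)^2\big),
\]
where $C(\tau,\gamma,\rho):=[j(a_\rho)-j(e^{-\gamma\tau})]/\rho>0$. The implied constants do not depend on $B$.
\end{theorem}
This contains the theorem in Section~5.2 of \citet{wang2026momentum}, which assumes~\eqref{eq:nondeg} and states the probability as $1-O(\eta/B)$. It follows directly from Lemmas~\ref{lem:residual}(b) and~\ref{lem:track}, as Appendix~\ref{app:scaled} shows.

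\section{Conclusion}
The two regimes have one explanation. Sampling moves a run by $O(\sqrt{\eta/B})$, whatever the safe coefficient. A scaled coefficient moves the exact endpoint by a constant, which the noise cannot hide. A fixed coefficient moves the coupled run by only $O(\eta)$, so both algorithms have the same Gaussian limit.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI model.

\appendix
\section{Proof of Proposition~\ref{prop:npg}}\label{app:npg}
\begin{proof}
Since $\nabla\log\pi_\theta(y)=\mathbf e_y-\pi_\theta$, we have $\mathcal F=\diag(\pi_\theta)-\pi_\theta\pi_\theta^\top$, which is also the Jacobian of $\pi_\theta$. Its quadratic form is $\mathbf v^\top\mathcal F\mathbf v=\Var_{y\sim\pi_\theta}[v_y]$. Hence its kernel is $\mathbb R\mathbf1$, and $\mathcal F^\dagger\mathcal F=\mathbf P$. The chain rule and the identity $\nabla\log\pi_\theta(y)=\mathcal F\mathbf e_y/\pi_\theta(y)$ give
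\[
 \nabla J=\mathcal F\Big(\mathbf r-\gamma\log\frac{\pi_\theta}{\pi_{\rm ref}}\Big)=-\gamma\mathcal F(\theta-\theta^\star),\qquad
 \widehat{\nabla J}-\nabla J=\frac1B\sum_{b=1}^B\mathcal F\xi(\theta,y_b).
\]
Multiply by $\mathcal F^\dagger$. All directions lie in $\mathbf 1^\perp$, as does $\theta_0-\theta^\star$, so every iterate satisfies $\mathbf P(\theta-\theta^\star)=\theta-\theta^\star$. This gives both directions. Finally, $j'(a)=-\gamma a\,\mathbf d^\top\mathcal F\mathbf d$, and $\mathbf d$ is not a constant vector.
\end{proof}

\section{Proofs of Lemma~\ref{lem:lag}, Theorem~\ref{thm:exact} and Lemma~\ref{lem:residual}}\label{app:exact}
\begin{proof}[Proof of Lemma~\ref{lem:lag}]
We have $1-h-hc=c$. Thus $\Phi(u)=(1+u)/(1-h-hu)-1$ is positive and increasing on $[0,c]$, with $\Phi(c)=1/c$. Suppose that $0<f_{t-1}\le1$ and $0\le u_{t-1}\le c$. By~\eqref{eq:f}, $f_t=(1-h-hu_{t-1})f_{t-1}$, which lies in $(0,1]$. The definition of $A_t$ gives
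\[
 A_t[f]-f_t=\alpha_t\big(A_{t-1}[f]-f_t\big).
\]
Dividing by $f_t$ yields~\eqref{eq:lag}. Hence $0\le u_t\le\beta/c\le c$, which closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $t\ge1$, the weight $\alpha_t=1-1/N_t$ is strictly increasing in $\beta$. By~\eqref{eq:lag} and induction, so is $u_t$. For $T\ge2$, the positive product $f_T=\prod_{t<T}(1-h-hu_t)$ is therefore strictly decreasing in $\beta$. Since $j'<0$ on $(0,\infty)$, the value $J(\theta_T^\beta)=j(f_T)$ is strictly increasing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:residual}(a)]
The coefficient is eventually safe because $c\to1$. From~\eqref{eq:lag} and $0\le u_{t-1}\le1$ we get $u_t\le\beta(u_{t-1}+Ch)$, so $\max_tu_t=O(h)$. Substituting this bound into~\eqref{eq:lag} gives
\[
 u_t=\beta(u_{t-1}+h)+O(h^2+h\beta^t).
\]
Summing over $1\le t\le T$ and using $hT=\gamma\tau$, we find $(1-\beta)\sum_{t<T}u_t=\beta\gamma\tau+O(h)$. Therefore
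\[
 \log\frac{f_T(\beta)}{f_T(0)}=\sum_{t<T}\log\Big(1-\frac{hu_t}{1-h}\Big)=-\frac{h\gamma\tau\beta}{1-\beta}+O(h^2).
\]
Now exponentiate and use $f_T(0)=(1-h)^T=e^{-\gamma\tau}+O(\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:residual}(b)]
For $\eta<\rho$ the coefficient is safe, since $0<\beta\le1-4h\le1-4h/(1+h)^2=c^2$.

\runin{Convergence.}
Let $F_T:[0,\tau]\to(0,1]$ interpolate the values $F_T(t\eta)=f_t$ linearly. For $t\eta<s<(t+1)\eta$ we have $F_T'(s)=-\gamma A_t[f]$, so $F_T$ is $\gamma$-Lipschitz. For $v\in[0,1)$, put $k=\lfloor(t+1)v\rfloor$. This index takes each value $0,\dots,t$ on an interval of the same length, and $|k\eta-sv|\le\eta$. Hence, uniformly in $s$ and $v$,
\[
 f_k=F_T(sv)+O(\eta),\qquad \beta^{-k}=e^{k\eta/\rho+O(k\eta^2)}=e^{sv/\rho}+O(\eta).
\]
Both denominators below are at least one, so
\[
 F_T'(s)=-\gamma\,\frac{\int_0^1\beta^{-k}f_k\,\mathrm dv}{\int_0^1\beta^{-k}\,\mathrm dv}
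 =-\gamma\,\frac{\int_0^1e^{sv/\rho}F_T(sv)\,\mathrm dv}{\int_0^1e^{sv/\rho}\,\mathrm dv}+O(\eta).
\]
The last quotient averages $F_T$ over $[0,s]$ with weights that do not depend on $T$. Take any $T'\ge T$, subtract the two relations, and integrate. The function $x(s)=\max_{[0,s]}|F_T-F_{T'}|$ then satisfies $x(s)\le C\eta+\gamma\int_0^sx$. By Gronwall's lemma, $|F_T(\tau)-F_{T'}(\tau)|\le C\eta$. Thus $f_T(\beta)=F_T(\tau)$ is a Cauchy sequence, and it lies within $C\eta$ of its limit $a_\rho$.

\runin{Bounds on the limit.}
Since $N_t\ge(t+1)\beta^t$, we have $\alpha_t\ge\beta t/(t+1)$. Also $\Phi(u)\ge u+h$. By induction from $u_0=0$, we obtain $u_t\ge\beta^tht/2$, because
\[
 u_t\ge\frac{\beta t}{t+1}\Big(\frac{\beta^{t-1}h(t-1)}2+h\Big)\ge\frac{\beta^tht}2 .
\]
Each factor of $f_T=\prod_{t<T}(1-h-hu_t)$ lies between $c$ and $e^{-h-hu_t}$. Therefore
\[
 c^T\le f_T\le\exp\big(-\gamma\tau-\tfrac14\beta^Th^2T(T-1)\big).
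\]
Let $T\to\infty$, noting that $c^T\to e^{-2\gamma\tau}$ and $\beta^T\to e^{-\tau/\rho}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
\begin{proof}
We drop the superscript on $\varepsilon_t^\beta$. Subtracting the exact update from~\eqref{eq:aux} and summing gives
\[
 W_n=-h\sum_{t<n}A_t[W]+\eta\sum_{t<n}A_t[\varepsilon].
\]
The terms $\bar\xi(\widetilde\theta_t^\beta,U_{t,b})$, ordered by $t$ and then by $b$, are bounded martingale differences. So $\E W_n=0$ by induction. Since $A_t$ is an average, Gronwall's lemma gives, on every sample path,
\[
 \max_{n\le T}|W_n|\le e^{\gamma\tau}\eta M,\qquad M:=\max_{n\le T}\Big|\sum_{t<n}A_t[\varepsilon]\Big|.
\]
The trivial bound $M\le CT$ shows that $|W_n|\le C$.

\runin{Fourth moment.}
Let $S_i=\sum_{k<i}\varepsilon_k$. For $z=\varepsilon$, the first sum on the right of~\eqref{eq:sum} equals $(1-\beta)\sum_{i=1}^n\beta^{n-i}S_i$. Hence
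\[
 M\le\max_{i\le T}|S_i|+\sum_{t<T}\big|\beta^{t+1}A_t[\varepsilon]\big|.
\]
Here $S_T$ is a sum of $TB$ martingale differences bounded by $C/B$. Since $N_t\ge(t+1)\beta^t$, the vector $\beta^{t+1}A_t[\varepsilon]$ is a sum of $(t+1)B$ martingale differences bounded by $C/((t+1)B)$. Applying Burkholder's inequality to each term gives
\[
 \|M\|_4\le C\sqrt{T/B}+\sum_{t<T}\frac C{\sqrt{(t+1)B}}\le3C\sqrt{T/B}.
\]
As $\eta\sqrt T=\sqrt{\tau\eta}$, this is the stated moment bound.

\runin{Agreement with the sampled run.}
By Lemma~\ref{lem:lag}, $|\theta_t^\beta-\theta^\star|\le|\mathbf d|$. If $\max_{t\le T}|W_t|\le1$, the auxiliary run thus stays in $K$ and equals the sampled run. By Markov's inequality, this fails with probability at most $C(\eta/B)^2$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:couple} and Theorem~\ref{thm:fixed}}\label{app:fixed}
\begin{proof}[Proof of Lemma~\ref{lem:couple}]
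We first show that, for uniform $U$ and all $\theta,\theta'$,
\begin{equation}\label{eq:holder}
 \E|\bar\xi(\theta,U)-\bar\xi(\theta',U)|^2\le C|\theta-\theta'|.
\end{equation}
Since $\Pi$ is $1$-Lipschitz, we may assume $\theta,\theta'\in K$. The cumulative masses of $\pi_\theta$ are Lipschitz on $K$, so the two responses differ with probability at most $C|\theta-\theta'|$. On that event we use the bound on $\bar\xi$. Off that event, the squared difference is at most $C|\theta-\theta'|^2$. As $K$ is bounded, \eqref{eq:holder} follows.

The directions $g_t$ in~\eqref{eq:aux} are bounded by Lemma~\ref{lem:track}. For fixed $\beta$, identity~\eqref{eq:sum} therefore gives $\sum_{t<n}A_t[g]=\sum_{t<n}g_t+O(1)$. So $D_n:=\widetilde\theta_n^\beta-\widetilde\theta_n^0$ satisfies, uniformly over $n\le T$ and over sample paths,
\[
 D_n=-h\sum_{t<n}D_t+\eta\sum_{t<n}(\varepsilon_t^\beta-\varepsilon_t^0)+O(\eta).
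\]
Let $\delta=\max_{t\le T}\|D_t\|_2$, which is finite. The martingale differences $\varepsilon_t^\beta-\varepsilon_t^0$ are orthogonal. By~\eqref{eq:holder}, each has second moment at most $C\E|D_t|\le C\delta$. The middle term thus has $L^2$ norm at most $\eta\sqrt{CT\delta}=\sqrt{C\tau\eta\delta}$. Gronwall's lemma for $\|D_n\|_2$ gives $\delta\le C(\sqrt{\eta\delta}+\eta)$, and hence $\delta=O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Couple the runs as in Lemma~\ref{lem:couple}, and put
\[
 \mathbf p=\nabla J(\theta_T^0),\qquad W=\widetilde\theta_T^0-\theta_T^0,\qquad D=\widetilde\theta_T^\beta-\widetilde\theta_T^0 .
\]
We know that $\|W\|_4=O(\sqrt\eta)$, $\|D\|_2=O(\eta)$, and $\E D=(f_T(\beta)-f_T(0))\mathbf d$. Since $J$ is bounded, Lemma~\ref{lem:track} also shows that replacing $J(\widehat\theta_T)$ by $J(\widetilde\theta_T)$ in either run costs $O(\eta^2)$ in $L^1$ and $O(\eta)$ in $L^2$.

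\runin{Expected gain.}
Taylor's formula gives $J(\widetilde\theta_T^\beta)-J(\widetilde\theta_T^0)=\mathbf p^\top D+O(|D|^2+|D||W|)$. Taking expectations and using the Cauchy--Schwarz inequality,
\[
 \E\Delta=j'(f_T(0))\,\big(f_T(\beta)-f_T(0)\big)+O(\eta^{3/2}).
\]
Since $j'(f_T(0))=-\gamma e^{-\gamma\tau}V(e^{-\gamma\tau})+O(\eta)$, Lemma~\ref{lem:residual}(a) gives the claimed expansion.

\runin{Winning probability.}
Without momentum, the error is explicit:
\[
 W=\frac\eta B\sum_{t<T}\sum_{b=1}^B(1-h)^{T-1-t}\,\bar\xi(\widetilde\theta_t^0,U_{t,b}).
\]
Define $Z$ by replacing $\widetilde\theta_t^0$ with the deterministic point $\theta_t^0$ in the resulting formula for $\mathbf p^\top W$. Orthogonality, \eqref{eq:holder} and Lemma~\ref{lem:track} give
\[
 \E(\mathbf p^\top W-Z)^2\le C\eta^2\sum_{t<T}\E|\widetilde\theta_t^0-\theta_t^0|=O(\eta^{3/2}).
\]
Also $J(\widetilde\theta_T^0)=J(\theta_T^0)+\mathbf p^\top W+O(|W|^2)$ and $J(\widetilde\theta_T^\beta)=J(\widetilde\theta_T^0)+O(|D|)$. Consequently,
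\begin{equation}\label{eq:linear}
 \big\|J(\widehat\theta_T^{\beta'})-J(\theta_T^0)-Z\big\|_2=O(\eta^{3/4})\qquad\text{for both }\beta'\in\{0,\beta\}.
\end{equation}
The summands of $Z$ are independent, centered, and of size $O(\eta)$. We have $\mathbf P\mathbf p=\mathbf p$, and $r_y\mathbf e_y/\pi_\theta(y)$ has covariance $\diag(\mathbf r/\pi_\theta)-\mathbf r\mathbf r^\top$ under $\pi_\theta$. So
\[
 \sigma^2:=\Var Z=\frac\eta B\,\mathbf p^\top\Sigma_T^0\mathbf p,
\]
which is $\Theta(\eta)$ under~\eqref{eq:nondeg}. By the central limit theorem and~\eqref{eq:linear}, each variable $(J(\widehat\theta_T^{\beta'})-J(\theta_T^0))/\sigma$ tends in law to $\mathcal N(0,1)$, and its variance tends to one. These are statements about marginals, so they hold for the independent runs as well. For those runs, $\Var\Delta\sim2\sigma^2$ and $\Delta/\sigma$ tends in law to $\mathcal N(0,2)$. Hence $\Prob(\Delta>0)\to1/2$.
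\end{proof}

\section{Proof of Theorem~\ref{thm:scaled}}\label{app:scaled}
\begin{proof}
Let $G=j(a_\rho)-j(e^{-\gamma\tau})$. It is positive, because $0<a_\rho<e^{-\gamma\tau}$ and $j'<0$ on $(0,\infty)$. Lemma~\ref{lem:residual}(b) and $f_T(0)=e^{-\gamma\tau}+O(\eta)$ give
\[
 J(\theta_T^\beta)-J(\theta_T^0)=G+O(\eta).
\]

\runin{Expected gain.}
For either run, Taylor's formula gives $J(\widetilde\theta_T)=J(\theta_T)+\nabla J(\theta_T)^\top W_T+O(|W_T|^2)$. By Lemma~\ref{lem:track}, the linear term has mean zero and the remainder has mean $O(\eta/B)$. Passing to $\widehat\theta_T$ costs $O((\eta/B)^2)$, since $J$ is bounded. Thus $\E\Delta=G+O(\eta)$. This is the claim, because $C(\tau,\gamma,\rho)\beta\rho=G\beta=G+O(\eta)$.

\runin{Winning probability.}
For small $\eta$, the exact gain exceeds $G/2$. So $\Delta\le0$ forces $|J(\widehat\theta_T)-J(\theta_T)|>G/4$ in one of the two runs. In that run, either $\widehat\theta_T\ne\widetilde\theta_T$ or $|W_T|\ge G/C$. By Lemma~\ref{lem:track} and Markov's inequality, both events have probability $O((\eta/B)^2)$.
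\end{proof}

\end{document}
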